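# Linear Convergence of Iterative Shrinkage-Thresholding for Non-convex Rank Minimization on Almost All Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank minimization is often carried out by applying the Iterative Shrinkage-Thresholding Algorithm (ISTA) to a non-convex penalty on the singular values. Chen (2018) proved an $O(1/T)$ rate for this method, observed faster convergence in experiments, and asked what a faster rate requires. We show that generic data suffice. For every linear measurement operator, and for all data outside a set of measure zero, ISTA converges linearly from every starting point with positively weighted or reweighted nuclear norms. No restricted isometry, incoherence or sample size condition is needed, and the critical points need not be isolated.

The result follows from a general rule: for generic data, a tame regularized least squares objective has exactly the Kurdyka–Łojasiewicz exponents, in $[1/2,1)$, of the function obtained by linearizing the loss at the fitted value. The rule also gives exponent $1/2$ for multi-domain models, rank constraints, and overparameterized or non-negative matrix factorization. For exceptional data, we show that the worst exponent on $n\times n$ matrices is $1-2^{-\Theta(n^2)}$.

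## 1 Introduction

Matrix completion, image inpainting and recommendation all seek a low-rank matrix that explains given measurements. A common formulation is

$$
\min_{X\in\mathbb R^{m\times n}}\;F_y(X)=\tfrac12\|\mathcal AX-y\|^2+g(X),\tag{1}
$$

where $\mathcal A$ is linear, $y\in\mathbb R^N$ is the data, and $g$ is a surrogate for the rank. In matrix completion, $\mathcal A$ lists the observed entries.

For the nuclear norm, the speed of proximal methods is well understood. Zhou and So (2017) proved an error bound, and hence a linear rate, under strict complementarity, and showed that the bound can fail otherwise. Cui et al. (2017) treated other convex spectral functions. These arguments use convexity to separate the loss from the penalty.

Non-convex penalties shrink the large singular values less. Examples are the truncated (Hu et al., 2013), weighted (Gu et al., 2014) and reweighted (Zhong et al., 2015) nuclear norms. Chen (2018) proved that ISTA has trajectories of finite length for such penalties, also with several matrices, so that the shortest of $T$ steps has length $O(1/T)$. In his experiments the iteration counts were comparable to those of the convex method, and he left the conditions for a faster rate open.

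The rate is governed by the Kurdyka–Łojasiewicz (KL) exponent, and exponent $1/2$ gives linear convergence (Attouch and Bolte, 2009). This exponent is known for piecewise quadratic vector problems (Luo and Tseng, 1992; Li and Pong, 2018). For non-convex matrix problems, the general bounds are exponentially close to $1$ (Chen, 2018; Yu et al., 2022). Recent linear rates need additional hypotheses on the instance (Shen et al., 2026; Chen, Sun and Zhang, 2026) or a fully observed matrix (Wang et al., 2026). Elhishi et al. (2026) study worst-case exponents for deep factorizations.

The closest earlier work concerns generic problems. Drusvyatskiy et al. (2016) showed that a semi-algebraic function has finitely many critical points, all non-degenerate, after a generic linear perturbation in *all* its variables. The data in (1) perturb only the range of $\mathcal A^*$, and for these perturbations that conclusion is false. For example, observe the diagonal of a $3\times3$ matrix and take weights $0<w_1=w_2<w_3$ in (3) below. If all $y_i>w_1$, then every positive semidefinite matrix of rank at most two with diagonal $(y_i-w_1)_i$ is a minimizer. Vaiter et al. (2017) do treat genericity in $y$ alone, but for convex penalties.

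In this paper we prove the following.

- For generic data, the KL exponent is unchanged when the loss is replaced by its linearization (Theorem 1). This holds for all tame penalties and all tame $C^1$ measurement maps.
- The usual singular value penalties have exponent $1/2$ after *every* linear perturbation. Hence all four algorithms of Chen (2018) converge linearly for generic data. They make $O(\log(1/\eta))$ steps of length at least $\eta$, in place of $O(1/\eta)$, uniformly over bounded sets of starting points (Theorems 2–4).
- Exponent $1/2$ also holds generically for all quadratic measurement models, including two-factor models of any inner dimension (Theorem 5).
- Over all data, the worst exponent for weighted nuclear norms is $1-2^{-\Theta(n^2)}$ (Theorem 6).

## 2 Preliminaries and Linear Rate for Singular Value Regularizers with Non-descending Weights

We first give the definitions and the general rule. We then check its hypothesis for singular value penalties and state the rate of ISTA.

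Unmarked norms are Euclidean or Frobenius. We assume $m\ge n$ and write $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ for the singular values. Penalties are proper and lower semicontinuous, and $\partial$ is the limiting subdifferential. Thus, if $v_k\in\partial F(x_k)$ and $(x_k,F(x_k),v_k)\to(x,F(x),v)$, then $v\in\partial F(x)$. A point $x$ is *critical* if $0\in\partial F(x)$.

**Definition 1 (KL exponent).** A function $F$ *has exponent* $\theta$ at $\bar x\in\operatorname{dom}F$ if there is $\delta>0$ such that

$$
\|v\|\ge\delta\,|F(x)-F(\bar x)|^\theta
$$

whenever $v\in\partial F(x)$, $\|x-\bar x\|<\delta$ and $|F(x)-F(\bar x)|<\delta$.

This is stronger than the usual definition, which considers only $F(x)>F(\bar x)$. It holds automatically at non-critical points.

**Definition 2 (definable, generic).** Fix an o-minimal structure on the real field (van den Dries, 1998), and call its sets and functions *definable*. A property holds for *generic* $y\in\mathbb R^N$ if it holds outside a definable set with empty interior.

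The structure generated by the semi-algebraic sets and $\exp$ is o-minimal (Wilkie, 1996) and contains every example below. A definable set with empty interior has a closure of measure zero. If it is semi-algebraic, it lies in an algebraic hypersurface.

**Assumption 1.** The function $g$ on a Euclidean space $E$ is definable, and $c:E\to\mathbb R^N$ is a definable $C^1$ map. We write

$$
F_y(x)=\tfrac12\|c(x)-y\|^2+g(x),\qquad \Lambda_z(x)=\langle z,c(x)\rangle+g(x).
$$

**Theorem 1.** *Let Assumption 1 hold, and let $\theta\in[1/2,1)$ be rational. For generic $y$, the following holds simultaneously at all $\bar x\in\operatorname{dom}g$, with $z=c(\bar x)-y$:*

$$
F_y\text{ has exponent }\theta\text{ at }\bar x\iff \Lambda_z\text{ has exponent }\theta\text{ at }\bar x .
$$

The proof is in Appendix A. If $c=\mathcal A$ is linear, then $\Lambda_z$ is $g$ plus a linear function. This leads to a condition on the penalty alone.

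**Definition 3 (tilt-regularity).** A function $g$ is *tilt-regular* if, for every $v$, the function $g-\langle v,\cdot\rangle$ has exponent $1/2$ at every point of its domain.

Call $(x_k,v_k)$ a *test sequence* if $v_k\in\partial g(x_k)$ and $(x_k,g(x_k),v_k)\to(\bar x,g(\bar x),\bar v)$ with $g(\bar x)$ finite. Then $g$ is tilt-regular if and only if every test sequence has a subsequence along which

$$
\Delta_k:=g(x_k)-g(\bar x)-\langle\bar v,x_k-\bar x\rangle=O(\|v_k-\bar v\|^2).\tag{2}
$$

Indeed, a failure of exponent $1/2$ gives a test sequence with $\Delta_k\neq0$ and $\|v_k-\bar v\|^2=o(|\Delta_k|)$.

Parts (ii)–(iv) of the next lemma are two-sided versions of facts in Luo and Tseng (1992) and Li and Pong (2018).

**Lemma 1.** *The following functions are tilt-regular.*

*(i) A continuous $\psi:\mathbb R\to\mathbb R$ for which finitely many points cut $\mathbb R$ into open intervals, on each of which $\psi$ is either affine, or $C^2$ with $|\psi''|$ bounded away from zero on bounded sets.*

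*(ii) A polynomial of degree at most two plus the indicator of a polyhedron.*

*(iii) A finite separable sum $\sum_j g_j(x_j)$ of tilt-regular functions.*

*(iv) A finite minimum of tilt-regular functions.*

*Proof.* Fix a test sequence. We pass to subsequences freely.

(i) If $x_k=\bar x$, then $\Delta_k=0$. Otherwise, we may assume that all $x_k$ lie in one of the intervals and on one side of $\bar x$. There $\psi'$ is monotone and tends to $\bar v$ at $\bar x$, so $|\Delta_k|\le|v_k-\bar v|\,|x_k-\bar x|$. In the affine case $v_k=\bar v$. In the other case $|x_k-\bar x|=O(|v_k-\bar v|)$.

(ii) Let $h$ be the polynomial and $P=\{x:\langle a_i,x\rangle\le b_i\ \forall i\}$ the polyhedron. We may assume that all $x_k$ have the same active set $I$. Then $(x_k,v_k)$ and its limit lie in the polyhedron

$$
\Gamma=\{(x,v):\ x\in P,\ \ \langle a_i,x\rangle=b_i\ (i\in I),\ \ v-\nabla h(x)\in\operatorname{cone}\{a_i\}_{i\in I}\}.
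$$

Hoffman's error bound gives $x_k'$ with $(x_k',\bar v)\in\Gamma$ and $\|x_k-x_k'\|=O(\|v_k-\bar v\|)$. Both $x_k'$ and $\bar x$ are stationary points of the quadratic $h-\langle\bar v,\cdot\rangle$ on the affine space defined by $I$, so they give it the same value. Expanding at $x_k'$ gives $\Delta_k=O(\|x_k-x_k'\|^2)$.

(iii) The subdifferential is the product of those of the summands. By lower semicontinuity, the value of each summand converges to its value at the limit. Now add the estimates (2).

(iv) Let $g=\min_jg_j$. Suppose $x_k\to x$ and $g_j(x_k)=g(x_k)\to g(x)$. Then lower semicontinuity gives $g_j(x)=g(x)$, so $j$ is also active at $x$. A regular subgradient of $g$ is a regular subgradient of each active $g_j$. Taking limits, every element of $\partial g(x)$ lies in $\partial g_j(x)$ for some active $j$. Hence a subsequence of our test sequence is a test sequence for one $g_j$, with the same $\Delta_k$. ∎

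The next lemma passes from vectors to matrices. It allows repeated and zero singular values, and needs no convexity.

**Lemma 2.** *If $\gamma$ is tilt-regular on $\mathbb R^n$ and invariant under signed permutations, then $g=\gamma\circ\sigma$ is tilt-regular.*

*Proof.* Lewis and Sendov (2005, Theorem 7.1) show that

$$
\partial g(X)=\{U\operatorname{diag}(v)V^\top:\ v\in\partial\gamma(\sigma(X)),\ X=U\operatorname{diag}(\sigma(X))V^\top,\ U,V\text{ orthogonal}\}.
$$

So a test sequence for $g$ has the form

$$
X_k=U_k\operatorname{diag}(x_k)V_k^\top\to\bar X,\qquad G_k=U_k\operatorname{diag}(v_k)V_k^\top\to\bar G .
$$

Along a subsequence all factors converge. Then $(x_k,v_k)\to(\bar x,\bar v)$ is a test sequence for $\gamma$, and $\langle\bar G,\bar X\rangle=\langle\bar v,\bar x\rangle$.

Put $e_k=\|G_k-\bar G\|$. By Mirsky's inequality $\|\sigma(G_k)-\sigma(\bar G)\|\le e_k$, so some signed permutation of $\bar v$ lies within $e_k$ of $v_k$. There are finitely many such vectors, and $v_k\to\bar v$. Hence $\|v_k-\bar v\|\le e_k$ for large $k$.

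The matrix $G_k'=U_k\operatorname{diag}(\bar v)V_k^\top$ therefore satisfies $\|G_k'-\bar G\|\le2e_k$. Both $G_k'$ and $\bar G$ lie on the orbit of $\bar G$ under left and right orthogonal multiplication, which is a compact smooth manifold. Its tangent vectors at $G_k'$ are $SG_k'+G_k'S'$ with $S,S'$ skew-symmetric. They are orthogonal to $X_k$, because $G_k'X_k^\top$ and $X_k^\top G_k'$ are symmetric.

On a compact smooth manifold, the normal component of a chord is at most a constant times its squared length. Thus

$$
\langle\bar G,X_k\rangle=\langle G_k',X_k\rangle+O(e_k^2)=\langle\bar v,x_k\rangle+O(e_k^2).
$$

It follows that $\Delta_k=\gamma(x_k)-\gamma(\bar x)-\langle\bar v,x_k-\bar x\rangle+O(e_k^2)=O(e_k^2)$. ∎

Let $0\le w_1\le\dots\le w_n$, and let $\psi$ be non-decreasing on $[0,\infty)$ with $\psi(|\cdot|)$ as in Lemma 1(i). By the rearrangement inequality,

$$
\sum_iw_i\psi(\sigma_i(X))=\gamma(\sigma(X)),\qquad \gamma(x)=\min_{\pi}\sum_iw_{\pi(i)}\psi(|x_i|),
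$$

where $\pi$ ranges over permutations. Lemmas 1 and 2 show that this penalty is tilt-regular. This covers the Schatten-$p$ penalties with $0<p\le1$, the logarithmic, SCAD, MCP and capped penalties, and the weighted nuclear norm

$$
g(X)=\sum_{i=1}^nw_i\sigma_i(X).\tag{3}
$$

The rank function and the indicator of a rank constraint are tilt-regular as well. For them, $\gamma$ is a finite minimum of constants plus indicators of coordinate subspaces. Theorem 1 now gives the following.

**Corollary 1.** *Let $g$ be definable and tilt-regular, and let $\mathcal A$ be any linear map. For generic $y$, the function $\frac12\|\mathcal Ax-y\|^2+g(x)$ has exponent $1/2$ at every point of its domain.*

We turn to algorithms. Call $(x_t)$ a *descent sequence* for $F$, with constants $\rho_1,\rho_2>0$, if $x_0\in\operatorname{dom}F$ and

$$
F(x_t)-F(x_{t+1})\ge\rho_1\|x_{t+1}-x_t\|^2,\qquad \operatorname{dist}(0,\partial F(x_{t+1}))\le\rho_2\|x_{t+1}-x_t\|.\tag{4}
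$$

These are the conditions of Attouch et al. (2013). Part (a) below is the classical consequence of exponent $1/2$. Part (b) uses the two-sided inequality to count steps near saddle points as well.

**Proposition 1.** *Let $F$ be definable, have closed domain, be continuous on it, and have exponent $1/2$ at each of its points. For every bounded set $\mathcal B$ and all $\rho_1,\rho_2>0$, there are $\tau<1$ and $K$ such that every descent sequence in $\mathcal B$*

*(a) converges to a critical point $x_*$, with $\|x_t-x_*\|=O(\tau^t)$;*

*(b) has at most $K\log(2/\eta)$ steps of length at least $\eta$, for every $\eta\in(0,1]$.*

We say that an algorithm *converges linearly* if, for every bounded set, (a) and (b) hold with common $\tau$ and $K$ for all runs contained in that set. Put $f(X)=\frac12\|\mathcal AX-y\|^2$ and $L=\|\mathcal A\|_{\rm op}^2$.

**Algorithm 1 (ISTA).** Choose $X_0$ and $0<\mu<1/L$. For $t=0,1,\dots$:

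1. Compute an SVD $X_t-\mu\nabla f(X_t)=U\operatorname{diag}(s)V^\top$.
2. Set $X_{t+1}=U\operatorname{diag}((s-\mu w)_+)V^\top$.

For non-descending weights, step 2 is an exact proximal step for (3) (Chen, 2018).

**Theorem 2.** *Let $\mathcal A$ be any linear map and let $g$ be given by (3). For generic $y$, Algorithm 1 converges linearly. If $w_1>0$, runs started in a bounded set remain in a bounded set, so the conclusion applies to every starting point.*

*For generic $y$, the proximal gradient method with $0<\mu<1/L$ also converges linearly for any definable tilt-regular $g$ that is bounded below, has closed domain and is continuous on it.*

Proposition 1 and Theorem 2 are proved in Appendix B.

**Remark.** (i) The exceptional set depends only on $\mathcal A$ and $g$. If the measurements contain noise with a density, however small, the conclusion holds with probability one. This is the setting of the noisy experiments of Chen (2018). Noiseless measurements of a low-rank matrix may lie in the exceptional set.

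(ii) The truncated nuclear norm has $w_1=0$, so the objective need not be coercive. Theorem 2 then applies to all bounded runs. The same holds for iterative hard thresholding under a rank constraint.

(iii) The constants depend on the instance, and we do not claim that they are polynomial in the dimension. The theorem concerns the speed of convergence and does not assert global optimality of the limit.

## 3 Linear Rate for Reweighted Singular Value Regularizers

Reweighting chooses the weights from the current iterate. Let

$$
g(X)=\sum_{i=1}^n\psi(\sigma_i(X)),\tag{5}
$$

where $\psi$ is definable and $C^2$ on $[0,\infty)$, with $\psi'>0$, $\psi''<0$ and $\psi(s)\to\infty$. Examples are $\lambda\log(s+\varepsilon)$ and $\lambda(s+\varepsilon)^p$, where $\lambda,\varepsilon>0$ and $p\in(0,1)$ need not be rational.

**Algorithm 2 (reweighted ISTA).** Run Algorithm 1, using at iteration $t$ the weights $w_{t,i}=\psi'(\sigma_i(X_t))$.

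These weights are non-descending because $\psi$ is concave.

**Theorem 3.** *Let $\mathcal A$ be any linear map and let $g$ be given by (5). For generic $y$, Algorithm 2 converges linearly. Runs started in a bounded set remain in a bounded set.*

The proof is in Appendix B.

## 4 Rank Minimization with Multiple Matrices

In the multi-domain model of Chen (2018), domain $d$ is described by a block $X^0_{[d]}$ of a shared matrix plus a matrix $X^d$ of its own:

$$
F_y(X^0,\dots,X^D)=\frac12\sum_{d=1}^D\big\|\mathcal A_d(X^0_{[d]}+X^d)-y^d\big\|^2+\sum_{d=0}^Dg^d(X^d).\tag{6}
$$

The measurement map has a large kernel even when every entry is observed. Let $L_{\max}$ be the largest Lipschitz constant of a partial gradient of the loss in its own block.

**Algorithm 3 (alternating ISTA).** Choose $0<\mu<1/L_{\max}$. In each iteration, update $X^0,\dots,X^D$ in turn by one step of Algorithm 1 or 2, according to the form of $g^d$.

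**Theorem 4.** *Let each $g^d$ have the form (3) with $w_1>0$, or the form (5). For any linear maps $\mathcal A_d$ and generic $(y^1,\dots,y^D)$, Algorithm 3 converges linearly. Runs started in a bounded set remain in a bounded set.*

The proof is in Appendix B.

Several matrices also appear when a low-rank matrix is written as a product, and then the measurement map is nonlinear. Call $g$ *piecewise quadratic* if it is a finite minimum of functions as in Lemma 1(ii).

**Theorem 5.** *Let the components of $c$ be polynomials of degree at most two, and let $g$ be piecewise quadratic. For generic $y$, the function $\frac12\|c(x)-y\|^2+g(x)$ has exponent $1/2$ at every point of its domain. If $g$ is continuous on its domain, all bounded descent sequences satisfy the conclusions of Proposition 1.*

*Proof.* For every $z$, the function $\Lambda_z$ is piecewise quadratic. It has exponent $1/2$ everywhere by Lemma 1(ii) and (iv). Apply Theorem 1 and Proposition 1. ∎

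Theorem 5 covers $c(U,V)=\mathcal A(UV^\top)$ and $c(U)=\mathcal A(UU^\top)$ for every inner dimension, as well as factors shared between domains. It allows squared Frobenius and $\ell_1$ penalties, non-negativity constraints and sparsity constraints.

For example, Bolte et al. (2014) verify (4) for bounded runs of their method PALM, under their step size assumptions, and apply it to sparse non-negative matrix factorization. By Theorem 5, these runs converge linearly for almost every data matrix. The theorem also shows that the asymptotically sublinear convergence of overparameterized symmetric matrix sensing (Xiong et al., 2024) is confined to a null set of data.

Degree two cannot be raised. For $c(x)=x_1x_2x_3$, $g=0$ and any $y\ne0$, the points $(s,s,s)$ show that no exponent below $2/3$ holds at the origin.

## 5 Computational Difficulties on Exceptional Data

The exceptional set cannot be removed, even in matrix completion. Observe the diagonal of a $2\times2$ matrix, and take weights $0<a<b$ and data $y=(1+a,a)$. Up to a constant,

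$$
F_y(X)=\tfrac12(X_{11}-1)^2+\tfrac12X_{22}^2+a(\|X\|_*-\operatorname{tr}X)+(b-a)\sigma_2(X).
$$

The third term is non-negative and vanishes exactly on symmetric positive semidefinite matrices. So $\operatorname{diag}(1,0)$ is the only minimizer, while the value at $(1,s)^\top(1,s)$ is only $s^4/2$. As in Appendix C, this excludes every exponent below $3/4$. For general operators, much worse behavior occurs.

**Theorem 6.** *Consider (1) with penalty (3) on $n\times n$ matrices, where $n\ge5$.*

*(i) There is an absolute constant $C$ such that every instance has exponent $1-2^{-Cn^2}$ at every point.*

*(ii) Put $M=2^{\lfloor(n-1)/4\rfloor^2+1}$. Some instance with $w_1>0$ has an isolated global minimizer at which no exponent below $1-1/M$ holds. For every small $\delta>0$, there is a starting point at distance $\delta$ from this minimizer from which Algorithm 1 needs $\Omega(\delta^{2-M})$ iterations to halve its distance to the set of minimizers.*

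The proof is in Appendix C. Thus the exponential dependence on the number of entries in the bound discussed by Chen (2018) cannot be avoided in the worst case. A small random perturbation of the data removes the difficulty, at a cost polynomial in the inverse size of the perturbation.

**Corollary 2.** *Fix $\mathcal A$, $\mu$, weights with $w_1>0$, and $R>0$. There are $K_0$ and $\alpha$ with the following property. Let $\|y_0\|\le R$ and $\nu,\beta\in(0,1]$, and draw $y$ uniformly from the ball of radius $\nu$ around $y_0$. With probability at least $1-\beta$, every run of Algorithm 1 with $\|X_0\|\le R$ has, for every $\eta\in(0,1]$, at most*

$$
K_0(\nu\beta)^{-\alpha}\log(2/\eta)
$$

*steps of length at least $\eta$.*

The proof is in Appendix B.

## 6 Conclusion

For least squares with the usual non-convex rank penalties, generic data suffice for linear convergence of shrinkage-thresholding methods, whatever the measurement operator. The reason is that the loss can then be linearized without changing the KL exponent. On the remaining null set, the exponent can be as large as $1-2^{-\Theta(n^2)}$. It remains open to identify the operators for which the generic linear rate is also polynomial in the dimension.

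## Appendix A. Proof of Theorem 1

We use four standard properties of definable sets (van den Dries, 1998): closure under first-order formulas, definable choice, existence of one-sided limits in one variable, and $C^1$ cell decomposition. In particular, the graph of $\partial g$ is definable, and a definable map on a non-empty open set is $C^1$ on some open box. We also use the following result.

**Fact** (Bolte et al., 2007b). *A proper lower semicontinuous definable function $g$ has finitely many critical values. Its domain has a finite partition into definable $C^1$ manifolds, called strata, on which $g$ is $C^1$. For every $v\in\partial g(x)$, the derivative of $g$ at $x$ along any vector $h$ tangent to its stratum is $\langle v,h\rangle$.*

The next lemma is a standard step in constructing stratifications (see Loi, 1998). We include its proof.

**Lemma 3.** *Let $O\subset\mathbb R^N$ be an open box, and let $u:O\times(0,1)\to\mathbb R^k$ be definable, with $u(y,s)\to0$ as $s\downarrow0$ for every $y$. Fix a finite definable partition of $O\times(0,1)$. There are an open box $O'\subset O$ and $s_0>0$ such that $O'\times(0,s_0)$ lies in one part, $u$ is $C^1$ there, and $D_yu(y,s)\to0$ as $s\downarrow0$ for every $y\in O'$.*

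*Proof.* Take a $C^1$ cell decomposition compatible with $u$ and the partition. Over an open cell of $O$, the lowest cell in $O\times(0,1)$ has the form $0<s<s_0(y)$, with $s_0$ positive and continuous. A smaller box gives the first two assertions.

For each $i,j$, the limit of $\partial_{y_j}u_i(y,s)$ exists in $[-\infty,\infty]$. Suppose that it is positive on an open set. By definable choice, there is a positive definable function $a(y)$ such that $\partial_{y_j}u_i(y,s)\ge a(y)$ for $s<a(y)$. On a smaller box, $a$ is bounded below by some $a_0>0$. For a small fixed $h>0$ and all small $s$, this gives

$$
u_i(y+he_j,s)-u_i(y,s)\ge a_0h ,
$$

which contradicts $u\to0$. Negative limits are excluded in the same way. So the definable set where some limit is non-zero is nowhere dense, and we choose $O'$ outside it. ∎

**Proof of Theorem 1.** Let $\Sigma_1$ be the set of $y$ for which, at some $\bar x$, the function $\Lambda_{c(\bar x)-y}$ has exponent $\theta$ and $F_y$ does not. Define $\Sigma_2$ with the roles reversed. Both sets are definable because $\theta$ is rational. Suppose that one of them contains an open box $O$. We will differentiate a family of counterexamples with respect to $y$.

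Choose a witness $\bar x(y)$ definably, and put

$$
z(y)=c(\bar x(y))-y,\qquad W(y)=F_y(\bar x(y)).
$$

Let $\Phi_y$ be whichever of $F_y$ and $\Lambda_{z(y)}$ fails to have exponent $\theta$. Negating Definition 1 and using definable choice, we obtain $x=x(y,s)$ and $v=v(y,s)\in\partial\Phi_y(x)$, for $s\in(0,1)$, such that $\varphi=\Phi_y(x)-\Phi_y(\bar x)$ satisfies

$$
\|x-\bar x\|<s,\qquad 0<|\varphi|<s,\qquad \|v\|<s|\varphi|^\theta .
$$

Since $c$ is $C^1$,

$$
\partial F_y(x)=\partial g(x)+Dc(x)^\top(c(x)-y),\qquad \partial\Lambda_z(x)=\partial g(x)+Dc(x)^\top z.\tag{7}
$$

Letting $s\downarrow0$ shows that $\bar x(y)$ is critical for $\Phi_y$. By (7), it is critical for both functions.

Shrink $O$ so that $\bar x(\cdot)$ is $C^1$ and stays in one stratum of $g$. Apply Lemma 3 to

$$
u=(x-\bar x,\ |\varphi|^{1-\theta}),
$$

partitioning by the stratum that contains $x$. After shrinking again, $x$ is $C^1$ and stays in one stratum. For each $y\in O$, as $s\downarrow0$,

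$$
D_yx=O(1),\qquad \nabla_y\varphi=o(|\varphi|^\theta),\qquad v=o(|\varphi|^\theta).\tag{8}
$$

By the Fact, we may differentiate $g(x(y,s))$ and $g(\bar x(y))$ by the chain rule, using any subgradient. In particular, since $\bar x$ is critical,

$$
\nabla W(y)=-z(y).\tag{9}
$$

Put $d=c(x)-c(\bar x)$, which tends to zero with $s$.

*Case 1: $\Phi_y=F_y$.* The chain rule and (9) give

$$
\nabla_y\varphi=(D_yx)^\top v-(c(x)-y)+z=(D_yx)^\top v-d .
$$

Fix $y\in O$. By (8), $d=o(|\varphi|^\theta)$. By (7), the vector $v-Dc(x)^\top d$ belongs to $\partial\Lambda_z(x)$, and its norm is $o(|\varphi|^\theta)$. Expanding the square and using $2\theta\ge1$,

$$
\Lambda_z(x)-\Lambda_z(\bar x)=\varphi-\tfrac12\|d\|^2=(1+o(1))\varphi .
$$

Hence $\Lambda_z$ does not have exponent $\theta$ at $\bar x$, a contradiction.

*Case 2: $\Phi_y=\Lambda_{z(y)}$.* Choose definably a constant $\delta(y)$ in Definition 1 for $F_y$ at $\bar x(y)$. After shrinking $O$, one constant $\delta_0>0$ works for all $y\in O$.

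By (9), $W$ is $C^2$, with symmetric Hessian $H=-Dz$. Shrink $O$ so that $H$ has constant rank, and fix $y\in O$. The chain rule now gives

$$
\nabla_y\varphi=(D_yx)^\top v+(Dz)^\top d .
$$

Therefore $H(y)d=o(|\varphi|^\theta)$.

We claim that, for all small $d$,

$$
|W(y+d)-W(y)-\langle\nabla W(y),d\rangle|=O(\|H(y)d\|^2).\tag{10}
$$

By the constant rank theorem, $\nabla W$ maps a neighborhood of $y$ onto a manifold, and its level set through $y$ is a manifold. At a point $y'$ of this level set, the tangent space is $\ker H(y')=(\operatorname{range}H(y'))^\perp$. This is the normal space of the image manifold at $\nabla W(y)$, so it does not depend on $y'$. The level set therefore coincides near $y$ with $y+\ker H(y)$.

Write $d=d_0+d_1$, with $d_0\in\ker H(y)$ and $d_1\perp\ker H(y)$. Then $\nabla W$ is constant on the segment from $y$ to $y+d_0$. Taylor's formula at $y+d_0$ bounds the left side of (10) by $O(\|d_1\|^2)$. Since $\|d_1\|=O(\|H(y)d\|)$, the claim follows.

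Now move the data to $y+d$, which lies in $O$ for small $s$. Since $c(x)-(y+d)=z(y)$, formula (7) gives $v\in\partial F_{y+d}(x)$. Moreover,

$$
F_{y+d}(x)=g(x)+\tfrac12\|z\|^2=\varphi+W(y)-\langle z,d\rangle .
$$

By (9) and (10),

$$
F_{y+d}(x)-F_{y+d}(\bar x(y+d))=\varphi+o(|\varphi|^{2\theta})=(1+o(1))\varphi .
$$

Also $x-\bar x(y+d)\to0$ and $v=o(|\varphi|^\theta)$. For small $s$ this contradicts the choice of $\delta_0$.

Both $\Sigma_1$ and $\Sigma_2$ therefore have empty interior, and so does their union. ∎

## Appendix B. Proofs of the Convergence Rates

**Proof of Proposition 1.** Let $\mathcal V$ consist of $0$ and the critical values of $F$. It is finite by the Fact. We first show that, for some $C>0$,

$$
\operatorname{dist}(F(x),\mathcal V)\le C\|v\|^2\qquad\text{for all }x\in\mathcal B,\ v\in\partial F(x).\tag{11}
$$

Otherwise there are $x_k\in\mathcal B$ and $v_k\in\partial F(x_k)$ with $\operatorname{dist}(F(x_k),\mathcal V)>k\|v_k\|^2$. Along a subsequence, $x_k\to\bar x\in\operatorname{dom}F$ and $F(x_k)\to F(\bar x)$. Then $v_k\to0$, so $\bar x$ is critical and $F(\bar x)\in\mathcal V$. This contradicts exponent $1/2$ at $\bar x$.

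Write $F_t=F(x_t)$, $h_t=F_t-F_{t+1}$ and $\kappa=C\rho_2^2/\rho_1$. By (4) and (11),

$$
\operatorname{dist}(F_{t+1},\mathcal V)\le\kappa h_t.\tag{12}
$$

(a) The values $F_t$ decrease to a limit $F_\infty$, which lies in $\mathcal V$ by (12). For large $t$, it is the point of $\mathcal V$ nearest to $F_{t+1}$. Then (12) gives

$$
F_{t+1}-F_\infty\le\frac{\kappa}{1+\kappa}(F_t-F_\infty).
$$

By (4), the steps have length $O(\tau^t)$, where $\tau^2=\kappa/(1+\kappa)$. Summing them gives the rate. The second inequality in (4) shows that the limit is critical.

(b) Put $e=\rho_1\eta^2$. A step of length at least $\eta$ has $h_t\ge e$. By (12), $\operatorname{dist}(u,\mathcal V)\le(1+\kappa)h_t$ for $u\in[F_{t+1},F_t]$. For such a step,

$$
\int_{F_{t+1}}^{F_t}\frac{du}{e+\operatorname{dist}(u,\mathcal V)}\ge\frac1{2+\kappa}.
$$

Let $\omega$ be the oscillation of $F$ on $\mathcal B\cap\operatorname{dom}F$. The integrand is at most $\sum_{a\in\mathcal V}(e+|u-a|)^{-1}$. Its integral over any interval of length $\omega$ is thus at most $2|\mathcal V|\log(1+\omega/e)$. So the number of such steps is at most

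$$
2|\mathcal V|\,(2+\kappa)\log\Big(1+\frac{\omega}{\rho_1\eta^2}\Big).\tag{13}
$$

∎

**Proof of Theorems 2–4.** Each penalty is definable and tilt-regular by Lemmas 1 and 2. For (6) we use Lemma 1(iii). By Corollary 1 and Proposition 1, it remains to check (4) on bounded sets, and boundedness of the runs.

*Exact proximal steps.* The point $X_{t+1}$ minimizes

$$
\langle\nabla f(X_t),X-X_t\rangle+\frac1{2\mu}\|X-X_t\|^2+g(X).
$$

Comparing with $X=X_t$ and using the $L$-smoothness of $f$ gives the first inequality in (4), with $\rho_1=(\mu^{-1}-L)/2$. Optimality gives

$$
G_t:=\mu^{-1}(X_t-X_{t+1})-\nabla f(X_t)\in\partial g(X_{t+1}).
$$

Adding $\nabla f(X_{t+1})$ gives the second inequality, with $\rho_2=\mu^{-1}+L$.

*Reweighted steps.* Here $X_{t+1}$ is an exact proximal step for

$$
g(X_t)+\sum_iw_{t,i}\big(\sigma_i(X)-\sigma_i(X_t)\big).
$$

By concavity of $\psi$, this function majorizes $g$, and it agrees with $g$ at $X_t$. So the same $\rho_1$ works.

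The thresholding formula gives $G_t=U\operatorname{diag}(\xi_iw_{t,i})V^\top$, where $\xi_i\in[0,1]$ and $\xi_i=1$ whenever $\sigma_i(X_{t+1})>0$. By the Lewis–Sendov formula,

$$
U\operatorname{diag}(\xi_iw_{t+1,i})V^\top\in\partial g(X_{t+1}).
$$

This matrix differs from $G_t$ by at most $\|w_{t+1}-w_t\|\le L_\psi\|X_{t+1}-X_t\|$, where $L_\psi$ bounds $|\psi''|$ on the relevant bounded interval. So $\rho_2=\mu^{-1}+L+L_\psi$ works.

*Alternating steps.* Write $Z_t=(X_t^0,\dots,X_t^D)$, and let $L$ be the Lipschitz constant of the full gradient of the loss. Adding the decreases of all blocks gives $\rho_1=(\mu^{-1}-L_{\max})/2$.

For each block, the computations above give an element of $\partial g^d(X^d_{t+1})$ within $(\mu^{-1}+L_\psi)\|Z_{t+1}-Z_t\|$ of the negative partial gradient used in its update. That partial gradient is within $L\|Z_{t+1}-Z_t\|$ of the one at $Z_{t+1}$. Since the penalty is separable, $\rho_2=\sqrt{D+1}\,(\mu^{-1}+L+L_\psi)$ works.

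*Boundedness.* The penalties (3) with $w_1>0$ and (5) are continuous and coercive, and the objective decreases along every run. Runs started in a bounded set therefore stay in one bounded sublevel set. ∎

**Proof of Corollary 2.** For $\|y\|\le R+1$ and $\|X_0\|\le R$, all runs stay in one ball $\mathcal B$, and $\omega$ is bounded uniformly. The sets $\mathcal V$ form a semi-algebraic family of finite sets, so their sizes are bounded uniformly too.

The infimum $C(y)$ of the admissible constants in (11) is semi-algebraic in $y$, and finite for generic $y$. It therefore satisfies a polynomial equation

$$
\sum_{j=0}^kP_j(y)C(y)^j=0,\qquad k\ge1,\quad P_k\not\equiv0 .
$$

Cauchy's bound on roots gives $C(y)\le K_1/|P_k(y)|$ for $\|y\|\le R+1$.

Let $\ell=\max(1,\deg P_k)$. The part of that ball where $|P_k|\le s$ has volume at most $K_2s^{1/\ell}$ (Carbery and Wright, 2001). Hence

$$
\Pr\big(C(y)>K_1/s\big)\le K_3\nu^{-N}s^{1/\ell}.
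$$

Take $s=(\beta\nu^N/K_3)^\ell$ and substitute into (13). ∎

## Appendix C. Proof of Theorem 6

**(i)** Fix $\bar X$. The function $F=F_y$ is continuous and semi-algebraic, so it has some exponent $\theta_0<1$ at $\bar X$, with some constant $\delta$ (Bolte et al., 2007a). Consider the planar set

$$
S=\big\{(|F(X)-F(\bar X)|,\ \|G\|^2):\ \|X-\bar X\|<\delta,\ G\in\partial F(X)\big\}.
$$

Write $g=\gamma\circ\sigma$. Since $\gamma$ is piecewise linear, the graph of $\partial\gamma$ is a finite union of polyhedra. By the Lewis–Sendov formula, $S$ is the projection of a set defined by polynomials of bounded degree in $O(n^2)$ variables.

Eliminating $k$ existential quantifiers from a formula of degree $d\ge2$ gives polynomials of degree $d^{O(k)}$, regardless of their number (Basu et al., 2006, Theorem 14.16). So $S$ is described by polynomials of degree at most $M_1=2^{O(n^2)}$.

Let $\zeta(u)=\inf\{v:(u,v)\in S\}$. If this set is empty for all small $u>0$, there is nothing to prove. Otherwise, for small $u$, the graph of $\zeta$ lies in the boundary of $S$, and hence in the zero set of one non-zero polynomial of degree at most $M_1$.

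Since $\zeta(u)\ge\delta^2u^{2\theta_0}$, Puiseux's theorem gives $\zeta(u)\sim c_0u^\lambda$ with $c_0>0$ and $\lambda<2$. Two distinct monomials of the polynomial must have the same order along the graph. So $\lambda$ is rational with denominator at most $M_1$, which forces $\lambda\le2-1/M_1$. Thus $F$ has exponent $1-1/(2M_1)$ at $\bar X$.

**(ii)** Repeated squaring is the classical source of large Łojasiewicz exponents (see Kollár, 1999). We fit $\Theta(n^2)$ squarings into one matrix product, using an index pattern like that in Strassen's (1987) degeneration of matrix multiplication.

*The equations.* Put $q=\lfloor(n-1)/4\rfloor$ and $Q=q^2$, so that $M=2^{Q+1}$. Number the pairs $(i,j)\in\{1,\dots,q\}^2$ by $T(i,j)=j+q(q-i)$. For $x\in\mathbb R^Q$, write $x_{(i,j)}=x_{T(i,j)}$. Set $x_{(i,j)}=0$ for pairs out of range, and $x_{Q+1}=0$. Define $A_x,B_x\in\mathbb R^{q\times2q}$ and $C_x\in\mathbb R^{q\times q}$ by

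$$
(A_x)_{ik}=x_{(i,k-i)},\qquad (B_x)_{jk}=x_{(k-j,j)},\qquad (C_x)_{ij}=x_{T(i,j)+1}.
$$

With $T=T(i,j)$, the $(i,j)$ entry of $A_xB_x^\top-C_x$ is

$$
e_T(x)=x_T^2-x_{T+1}+\sum_{l\ne0}x_{(i,j+l)}\,x_{(i+l,j)}.
$$

Each non-zero term in the sum has a factor with index greater than $T$: the first factor if $l>0$, and the second if $l<0$. Let $m_T=\max_{T'\ge T}|x_{T'}|$. Then

$$
|e_T(x)-x_T^2+x_{T+1}|\le2q\,m_1m_{T+1},\qquad e_Q(x)=x_Q^2.\tag{14}
$$

By downward induction on $T$, the only solution of $e_1=\dots=e_Q=0$ is $x=0$.

The Jacobian of $(e_1,\dots,e_{Q-1})$ with respect to $(x_2,\dots,x_Q)$ at $0$ is $-I$. So these $Q-1$ equations have a smooth curve of solutions $x(s)$ through $0$, with $x_1(s)=s$. For small $s$, (14) gives $m_{T+1}\le m_T^2+\frac12m_{T+1}$, that is, $2m_{T+1}\le(2m_T)^2$. Hence, on this curve,

$$
|x_Q|\le(2m_1)^{2^{Q-1}}.\tag{15}
$$

*The instance.* Let $\mathcal L$ be the affine space of matrices

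$$
\begin{pmatrix}I_{2q}&A_x^\top&B_x^\top&0\\ A_x&*&C_x&0\\ B_x&C_x^\top&*&0\\ 0&0&0&*\end{pmatrix},\qquad x\in\mathbb R^Q .
$$

The block sizes are $2q,q,q,1$, the starred blocks are arbitrary, and we pad with zero rows and columns to size $n$.

Put $r=2q+1$ and fix $0<a<b$. Take $w_i=a$ for $i\le r$ and $w_i=b$ for $i>r$. Take the least squares loss

$$
f(X)=\tfrac12\operatorname{dist}(X,\mathcal L)^2+\tfrac12(\operatorname{tr}X-r-a)^2 .
$$

With $F_*=ar+a^2/2$,

$$
F(X)-F_*=\tfrac12\operatorname{dist}(X,\mathcal L)^2+\tfrac12(\operatorname{tr}X-r)^2+a(\|X\|_*-\operatorname{tr}X)+(b-a)\sum_{i>r}\sigma_i(X).
$$

All four terms are non-negative. They vanish together exactly at the positive semidefinite matrices in $\mathcal L$ with trace $r$ and rank at most $r$. One such matrix is $\bar X=I_{2q}\oplus0\oplus0\oplus1$.

At a minimizer near $\bar X$, the scalar starred block is non-zero. The rank bound then forces the Schur complement of $I_{2q}$ in the first three blocks to vanish. This gives $A_xB_x^\top=C_x$, hence $x=0$, and the first two starred blocks vanish. The trace determines the last one. So $\bar X$ is an isolated minimizer.

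*A flat curve.* For $x=x(s)$, stack $I_{2q}$, $A_x$ and $B_x$ into a matrix $J_s$, and put

$$
X^s=J_sJ_s^\top\oplus\big(1-\|A_x\|^2-\|B_x\|^2\big).
$$

For small $s$, this matrix is positive semidefinite with rank and trace $r$. Its distance from $\mathcal L$ is at most $\sqrt2\,x_Q^2$.

Put $\delta=\|X^s-\bar X\|$, which takes all small positive values. Every $x_T$ is an entry of $X^s-\bar X$, so $m_1\le\delta$. By (15),

$$
F(X^s)-F_*\le x_Q^4\le(2\delta)^M.\tag{16}
$$

*The iteration count.* Start Algorithm 1 at $X_0=X^s$. By (4), (16) and the Cauchy–Schwarz inequality,

$$
\|X_t-X_0\|^2\le t(2\delta)^M/\rho_1 .
$$

For small $\delta$, the distance from $X_0$ to the set of minimizers is $\delta$. Halving it requires $\|X_t-X_0\|\ge\delta/2$, and therefore $t=\Omega(\delta^{2-M})$.

*The exponent.* Let $\theta<1-1/M$, and put $\kappa=2(2\delta)^{M(1-\theta)}/\delta$, which tends to zero with $\delta$. Let $X'$ minimize

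$$
(F(X)-F_*)^{1-\theta}+\kappa\|X-X^s\| .
$$

Comparison with $X^s$ and (16) give $\|X'-X^s\|\le\delta/2$. So $X'\ne\bar X$ and $X'\to\bar X$. Since $\bar X$ is an isolated minimizer, $F(X')>F_*$ for small $\delta$.

The function $F$ is locally Lipschitz. The sum and chain rules therefore give $G\in\partial F(X')$ with

$$
(1-\theta)\|G\|\le\kappa\,(F(X')-F_*)^\theta .
$$

Since $\kappa\to0$, the function $F$ does not have exponent $\theta$ at $\bar X$. ∎
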